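\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{krule}{Reduction Rule}

\begin{document}

\title{A Greedy Approach to Linear Ordering Parameterized Above a Tight Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gutin, Kim, Szeider and Yeo (J. Comput. Syst. Sci. 77, 2011) used a second
moment computation to prove that \textsc{Linear Ordering}, parameterized above
half the total weight, has a quadratic kernel. We prove their theorem, with the
same constant, by a short induction that deletes one star and compares two
orderings. The proof is self-contained, uses no probability, and constructs the
ordering that it promises.
\end{abstract}

\section{Introduction}

A \emph{kernelization} of a parameterized problem is a polynomial-time algorithm
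that replaces an instance with parameter $k$ by an equivalent instance, the
\emph{kernel}, whose parameter is at most $k$ and whose size is bounded in terms
of $k$ alone. A decidable problem that has a kernelization is fixed-parameter
tractable.

In \textsc{Linear Ordering} one seeks a heaviest acyclic subdigraph of a digraph
with positive integer arc weights. Half of the total weight $W$ can always be
attained, and sometimes no more. Mahajan, Raman and Sikdar~\cite{MRS} asked, for
unit weights, whether deciding if $W/2+k$ can be attained is fixed-parameter
tractable in $k$. Gutin, Kim, Szeider and Yeo~\cite[Theorem~1]{GKSY} settled the
question for all positive integer weights by giving a kernel with fewer than
$12k^2$ arcs. This is the theorem that we reprove. Their separate results on
special cases of \textsc{Max Lin-2} and \textsc{Max Exact $r$-SAT} are not
treated here.

The proof in~\cite{GKSY} estimates the second moment of a random ordering by
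going through the ways in which two arcs can meet. Several other routes are now
known. Kim and Williams~\cite{KW} reduce the problem to linear equations over
$\mathrm{GF}(2)$. A quadratic kernel also follows from a recent bound of
Zhou~\cite{Zhou}, which rests on a Khintchine-type inequality. The shortest route
we know of is due to Mnich, Philip, Saurabh and Such\'y~\cite[Section~4.2]{MPSS},
who obtain a kernel with $O(k)$ vertices for unit weights. They cancel 2-cycles,
glue the components together, and invoke the theorem of Poljak and
Turz\'{\i}k~\cite{PT} (see also~\cite{RS}) that a connected oriented graph with
$n$ vertices and $m$ arcs has an acyclic subdigraph with at least $m/2+(n-1)/4$
arcs. The work then lies in that theorem, whose proof has to keep track of
connectivity. With weights, a further argument is needed to bound the numbers in
the kernel.

Our proof bounds the total weight directly and quotes no theorem. Let $d$ be the
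weight of a heaviest star whose arcs all leave, or all enter, its center. This
star gains $d/2$ over the trivial bound, whatever the other arcs are. Because it
is heaviest, deleting its vertices destroys weight at most $3d^2$. We delete them
and repeat.

In Section~\ref{secIneq}, we prove the inequality that gives the gain. In
Section~\ref{secLO}, we deduce the theorem. Section~\ref{secDisc}, which is not
needed for the theorem, gives two more consequences of the same inequality.

\section{An Inequality for Orderings}\label{secIneq}

Our digraphs have no loops or parallel arcs, and each arc $ij$ has a weight
$w_{ij}>0$. An \emph{oriented graph} is a digraph without directed 2-cycles.
Given an ordering of the vertices, an arc $ij$ is \emph{forward} if $i$ precedes
$j$ and \emph{backward} otherwise. The \emph{surplus} of the ordering is the
weight of the forward arcs minus the weight of the backward arcs. Let $s(D)$ be
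the largest surplus of an ordering of $D$; it is $0$ if $D$ has no arcs. Reversing
an ordering negates its surplus. Hence $s(D)\ge0$, and reversing all arcs of $D$
does not change $s(D)$.

The next lemma combines two familiar moves. One is to reverse a block of
vertices, as in the folklore proof of the bound $W/2$. The other is to put a block
at the better end of an ordering; see~\cite{PT,BS,Alon}
and~\cite[Lemma~2]{CGJ}. In particular, the case $|N|=1$ is the edge extension
property of~\cite{PT}. Induced stars play a similar role in lower bounds for
\textsc{Max Cut}~\cite{EGK}, but our stars need not be induced. What we add to
these ideas is the greedy choice and the count in Lemma~\ref{lemBound}.

\begin{lemma}\label{lemStar}
Let $v$ be a vertex of an oriented graph $D$, let $N$ be a set of out-neighbors
of $v$, and let $D'=D-(\{v\}\cup N)$. Then
\[ s(D)\ \ge\ s(D')+\sum_{j\in N}w_{vj}. \]
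\end{lemma}

\begin{proof}
Take an ordering $\beta$ of $D'$ with surplus $s(D')$, any ordering $\alpha$ of
$N$, and its reverse $\bar\alpha$. Compare the two orderings
\begin{equation}\label{two}
(v,\ \alpha,\ \beta)\qquad\text{and}\qquad(\beta,\ v,\ \bar\alpha)
\end{equation}
of $D$. The arcs of $D'$ contribute $s(D')$ to both surpluses. Since $D$ is
oriented, all arcs between $v$ and $N$ leave $v$, so they are forward in both
orderings. Any other arc lies inside $N$ or has exactly one end in $D'$, so it is
forward in one ordering and backward in the other. Thus the two surpluses have
average $s(D')+\sum_{j\in N}w_{vj}$.
\end{proof}

\section{Linear Ordering}\label{secLO}

We keep the name given to the problem in~\cite{GKSY}.

\begin{quote}
\textsc{Linear Ordering Above Tight Lower Bound} (\textsc{LOALB})

\emph{Instance:} An integer $k\ge1$ and a digraph $D$ whose arc weights are
positive integers with sum $W$.

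\emph{Parameter:} $k$.

\emph{Question:} Does some acyclic subdigraph of $D$ weigh at least $W/2+k$?
\end{quote}

A set of arcs is acyclic exactly when all its arcs are forward in some ordering.
So a heaviest acyclic subdigraph weighs $(W+s(D))/2$, and the answer is
\textsc{yes} if and only if $s(D)\ge 2k$. We use the standard cancellation rule,
as in~\cite{GKSY}.

\begin{krule}\label{ruleCancel}
If both $ij$ and $ji$ are arcs, subtract $\min\{w_{ij},w_{ji}\}$ from both
weights and discard any arc whose weight becomes zero.
\end{krule}

In every ordering exactly one of $ij$ and $ji$ is forward, so the rule changes no
surplus. Applying it once to each 2-cycle leaves an oriented graph.

\begin{lemma}\label{lemBound}
If $D$ is an oriented graph whose arc weights are positive integers with sum $W$,
then $s(D)\ge\sqrt{W/3}$.
\end{lemma}

\begin{proof}
We use induction on $W$, the case $W=0$ being trivial. Let $d\ge1$ be the largest
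of all weighted out-degrees and weighted in-degrees in $D$. Reversing all arcs if
necessary, we may assume that the arcs leaving some vertex $v$ have total
weight~$d$. Let $N$ be the set of all out-neighbors of $v$. Every weight is at
least $1$, so $|N|\le d$.

Let $W'<W$ be the total weight of $D'=D-(\{v\}\cup N)$. Each deleted arc has an
end in $N$ or enters $v$, so $W-W'\le 2d|N|+d\le 3d^2$. By Lemma~\ref{lemStar} and
the induction hypothesis,
\[ s(D)\ \ge\ \sqrt{W'/3}+d\ \ge\ \sqrt{W'/3+d^2}\ \ge\ \sqrt{W/3}. \qedhere \]
\end{proof}

The theorem of Gutin, Kim, Szeider and Yeo follows at once.

\begin{theorem}\label{thmMain}
\textsc{LOALB} has a kernel of total weight less than $12k^2$. In particular, the
kernel has fewer than $12k^2$ arcs.
\end{theorem}

\begin{proof}
Apply Rule~\ref{ruleCancel} to every 2-cycle and delete all isolated vertices.
This takes polynomial time and gives an equivalent instance $(D,k)$ in which $D$
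is oriented. Let $W$ be the total weight of $D$. If $W<12k^2$, output $(D,k)$.
Otherwise $s(D)\ge2k$ by Lemma~\ref{lemBound}, so the answer is \textsc{yes}, and
we output the \textsc{yes}-instance with parameter $k$ that consists of one arc of
weight~$2k$.
\end{proof}

The proof also finds solutions. Read Lemma~\ref{lemBound} as a recursive
procedure: compute an ordering $\beta$ of $D'$, take the better of the two
orderings in~(\ref{two}), and reverse the result if the arcs were reversed. Its
surplus exceeds that of $\beta$ by at least $d$. Each step deletes at least two
vertices and makes one recursive call, so we obtain an ordering of surplus at
least $\sqrt{W/3}$ in polynomial time. When $W\ge12k^2$, this ordering has surplus
at least $2k$. When $W<12k^2$, any solution of the kernel gives such an ordering
by topological sorting. In both cases, append the deleted isolated vertices; the
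forward arcs of the input digraph then solve the original instance. Thus the
kernel is \emph{faithful} in the sense of~\cite{GKSY}, with no second reduction
rule.

\section{Discussions}\label{secDisc}

The constant in Lemma~\ref{lemBound} is best possible, since a directed triangle
with unit weights has $W=3$ and $s=1$. For unequal weights, the second moment
computation in~\cite{GKSY} gives a stronger inequality, with $W$ replaced by the
sum $W^{(2)}$ of the squared weights. Lemma~\ref{lemStar} yields this too, if we
delete a heaviest arc in place of a heaviest star.

\begin{proposition}
Every oriented graph $D$ with positive real arc weights satisfies
$W^{(2)}\le 3s(D)^2$.
\end{proposition}

\begin{proof}
We use induction on the number of arcs; with no arcs there is nothing to prove.
Put $s=s(D)$. By Lemma~\ref{lemStar}, every weighted out-degree is at most $s$,
and by reversing all arcs so is every weighted in-degree. Let $uv$ be an arc of
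maximum weight $a$. The arcs meeting $\{u,v\}$ weigh at most $4s-a$ in total,
because $uv$ is counted at both ends. Their squared weights therefore sum to at
most $a(4s-a)$. Lemma~\ref{lemStar} also gives $0\le s(D-\{u,v\})\le s-a$. Hence
\[ W^{(2)}\ \le\ 3(s-a)^2+a(4s-a)\ =\ 3s^2-2a(s-a)\ \le\ 3s^2. \qedhere \]
\end{proof}

Lemma~\ref{lemStar} also gives a linear bound on the number of vertices, of the
kind obtained in~\cite{KW,MPSS}. Let $D$ be an oriented graph with $n$ vertices,
none of them isolated, and take an inclusion-minimal set of arcs covering all
vertices. Each of these arcs has an end covered by no other, so, ignoring
directions, they form vertex-disjoint stars. A star with $t\ge1$ arcs has $t+1$
vertices and contains $\lceil t/2\rceil\ge(t+1)/3$ arcs that all leave or all
enter its center. Delete these smaller stars one at a time, applying
Lemma~\ref{lemStar} to the current graph or to its reverse. With positive integer
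weights this gives $s(D)\ge n/3$. So in the proof of Theorem~\ref{thmMain} we may
also answer \textsc{yes} when $n\ge6k$. The kernel then has fewer than $6k$
vertices as well as total weight less than $12k^2$.

\end{document}
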